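\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\B}{\mathbb{B}}
\newcommand{\rd}[1]{\rho(#1)}
\newcommand{\lift}[1]{\widehat{#1}}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}

\begin{document}

\title{Minimal trap spaces and elimination of mediators\\in Boolean networks: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Tonello and Paulev\'e proved that the minimal trap spaces of a Boolean network are preserved
  by the elimination of a mediator, that is, of a non-autoregulated variable that shares no regulator with its targets.
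  We give a short, direct and self-contained proof.
  One formula lifts each minimal trap space of the reduced network to the original network,
  and the formula is verified by splicing two states.
  The same computation gives their results on phenotype control under elimination of an uncontrolled mediator,
  for control of minimal trap spaces and for control by value propagation.
\end{abstract}

\section{Introduction}

A Boolean network describes a system of interacting species by assigning to each of them two levels and a logical rule.
Since the number of states doubles with each variable, large models are often simplified before they are analysed.
A standard simplification removes a variable that does not regulate itself,
substituting its rule into the rules of its targets \citep{naldi2011,veliz2011}.
This operation keeps the fixed points, but it can alter the number of cyclic attractors \citep{schwieger2024}.

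Minimal trap spaces offer a description of the long-term behaviour that requires no choice of update scheme.
They are used to approximate asynchronous attractors \citep{klarner2015},
and are exactly the attractors of the most permissive semantics \citep{pauleve2020}.
Elimination can change them too.
\citet[Theorem~3.3]{tonello2024} showed that this does not happen when the eliminated variable is a \emph{mediator},
meaning that it shares no regulator with any of its targets.
Their proof, the only one we know of, is by contradiction.
It takes the smallest trap space whose projection contains a given minimal trap space of the reduced network,
and rules out three cases in turn.
In the remaining case a common regulator is found by choosing a pair of states at minimal distance,
subject to several constraints, and examining their neighbours.

Here we prove the theorem directly (Theorem~\ref{thm:main}).
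Write $h$ for the rule of the eliminated variable, and lift a subspace $S$ of the reduced state space to $S \times h(S)$.
For a mediator, the arguments of $h$ can be chosen independently of the other arguments of each target.
Each remaining rule therefore takes the same values on the lift as its reduced version takes on $S$ (Lemma~\ref{lemma:splice}),
and the theorem follows by comparing inclusions.
The auxiliary smallest trap space, the distinction between a fixed and a free eliminated variable,
and the minimal distance argument are no longer needed.

Several ingredients have precedents.
\citet[Proposition~2.2]{tonello2020} showed that trap spaces project to trap spaces,
and gave separate criteria, in terms of the rules, for $S \times \{a\}$ and $S \times \{0,1\}$ to be trap spaces.
Both subspaces also occur in the case analysis of \citet{tonello2024},
and our Lemma~\ref{lemma:splice} is a direct counterpart of their Lemma~3.4, with a different proof.
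Trap spaces in the presence of intermediates with one regulator and one target are studied by \citet{naldi2023}.
The principle behind the splicing is familiar from interval arithmetic,
where evaluating an expression on intervals gives its exact range if no variable is repeated \citep{moore1966}.
Our contribution is the observation that this principle and a single lift suffice to prove the theorem.

We fix the notation in Section~\ref{sec:defs} and give the proof, which uses no outside result, in Section~\ref{sec:mts}.
In Section~\ref{sec:control} we derive the consequences for phenotype control.

\section{Definitions and background}\label{sec:defs}

Let $\B = \{0,1\}$ and $[n] = \{1,\dots,n\}$.
A \emph{Boolean network} is a map $f = (f_1,\dots,f_n) \colon \B^n \to \B^n$.
Elements of $[n]$ are \emph{components} and elements of $\B^n$ are \emph{states}.
If $f_i$ takes different values at two states that differ only in component $j$,
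then $j$ is a \emph{regulator} of $i$ and $i$ is a \emph{target} of $j$.
Changing one component at a time shows that $f_i$ takes the same value at any two states that agree on the regulators of $i$.
In examples, a bar denotes negation and juxtaposition denotes conjunction.

\subsection{Trap spaces}

A \emph{subspace} of $\B^n$ is a product $T = T_1 \times \dots \times T_n$ of nonempty subsets of $\B$.
Component $i$ is \emph{free} in $T$ if $T_i = \B$, and \emph{fixed} otherwise.
We abbreviate the three possible factors as $0$, $1$ and $\star$, so that ${\star}0 = \{00, 10\}$.
The \emph{projection} of $T$ is $T_{[n-1]} = T_1 \times \dots \times T_{n-1}$.

The subspace $T$ is a \emph{trap space} for $f$ if $f(T) \subseteq T$, or equivalently $f_i(T) \subseteq T_i$ for all $i$.
It is \emph{minimal} if it contains no other trap space.
By finiteness, every trap space contains a minimal one.

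\subsection{Reduction: elimination of mediators}

Throughout, $n \geq 2$, the component to be eliminated is $n$, and $n$ does not regulate itself.
For $x \in \B^{n-1}$ we can then set $h(x) = f_n(x,0) = f_n(x,1)$.
The \emph{reduction} of $f$ is the network $\rd{f} \colon \B^{n-1} \to \B^{n-1}$ given by
\[
  \rd{f}_i(x) = f_i(x, h(x)), \qquad i < n.
\]
The next two notions are those of \citet{tonello2024}.

\begin{definition}
  Component $n$ is a \emph{mediator} if, for every target $i$ of $n$, the components $i$ and $n$ have no common regulator.
\end{definition}

\begin{definition}
  The reduction \emph{strictly preserves} the minimal trap spaces of $f$ if
  every minimal trap space for $\rd{f}$ is the projection of a minimal trap space for $f$.
\end{definition}

\section{Consequences of reduction on minimal trap spaces}\label{sec:mts}

Define the \emph{lift} of a subspace $S$ of $\B^{n-1}$ as
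\[
  \lift{S} = S \times h(S) = \{(x, h(y)) \mid x, y \in S\}.
\]
This is a subspace of $\B^n$, because $h(S)$ is a nonempty subset of $\B$.
Its projection is $S$, and $S \subseteq U$ implies $\lift{S} \subseteq \lift{U}$.

\subsection{Preservation of minimal trap spaces}

We begin with the known direction, from $f$ to its reduction, in which $n$ need not be a mediator.

\begin{proposition}\label{prop:proj}
  Let $T$ be a trap space for $f$, with projection $U$.
  Then $\lift{U} \subseteq T$, and $U$ is a trap space for $\rd{f}$.
\end{proposition}
\begin{proof}
  We have $h(U) = f_n(T) \subseteq T_n$, so $\lift{U} \subseteq T$.
  In particular, for $x \in U$ the state $(x,h(x))$ is in $T$,
  and $\rd{f}_i(x) = f_i(x,h(x)) \in T_i = U_i$ for all $i < n$.
\end{proof}

\begin{theorem}[\citealp{tonello2024}]\label{thm:main}
  If $n$ is a mediator, then the reduction strictly preserves the minimal trap spaces of $f$.
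  More precisely, $S \mapsto \lift{S}$ is a bijection from the minimal trap spaces for $\rd{f}$
  to those for $f$, and its inverse is the projection.
\end{theorem}
\begin{proof}
  Let $S$ be a minimal trap space for $\rd{f}$.
  We have $f_n(\lift{S}) = h(S)$ and, by Lemma~\ref{lemma:splice} below,
  $f_i(\lift{S}) = \rd{f}_i(S) \subseteq S_i$ for $i < n$.
  Hence $\lift{S}$ is a trap space for $f$.
  If $T \subseteq \lift{S}$ is a trap space, then by Proposition~\ref{prop:proj}
  its projection is a trap space contained in $S$, hence equal to $S$, and $\lift{S} \subseteq T$.
  So $\lift{S}$ is minimal, which proves strict preservation.

  To see that the lift is onto, let $T$ be a minimal trap space for $f$.
  By Proposition~\ref{prop:proj}, its projection $U$ contains a minimal trap space $S$ for $\rd{f}$,
  and $\lift{S} \subseteq \lift{U} \subseteq T$.
  Since $\lift{S}$ is a trap space, $T = \lift{S}$.
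\end{proof}

\begin{lemma}\label{lemma:splice}
  If $n$ is a mediator, then $f_i(\lift{S}) = \rd{f}_i(S)$ for every subspace $S$ of $\B^{n-1}$ and every $i < n$.
\end{lemma}
\begin{proof}
  The left side consists of the values $f_i(x,h(y))$ with $x, y \in S$, and the right side of those with $x = y$.
  Given $x, y \in S$, we thus need a state $z \in S$ with $f_i(x,h(y)) = f_i(z,h(z))$.
  If $i$ is not a target of $n$, take $z = x$. Otherwise, splice $x$ and $y$:
  \[
    z_j = \begin{cases} y_j & \text{if $j$ regulates $n$,} \\ x_j & \text{otherwise.} \end{cases}
  \]
  Then $z \in S$ because $S$ is a product, and $h(z) = h(y)$ because $z$ and $y$ agree on the regulators of $n$.
  The states $(x,h(y))$ and $(z,h(z))$ therefore differ only in regulators of $n$.
  None of these regulates $i$, so $f_i$ takes the same value at both.
\end{proof}

\subsection{Examples and remarks on the hypothesis}

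\begin{example}
  In $f(x_1,x_2,x_3) = (x_1, x_1\bar{x}_3, x_2)$, component $3$ is a mediator.
  The reduction $\rd{f}(x_1,x_2) = (x_1, x_1\bar{x}_2)$ has minimal trap spaces $00$ and $1{\star}$.
  Since $h(x) = x_2$, the minimal trap spaces for $f$ are $000$ and $1{\star}{\star}$.
\end{example}

\begin{example}
  The hypothesis cannot be dropped.
  In $f(x_1,x_2,x_3) = (\bar{x}_1, x_1\bar{x}_3, x_1)$, component $1$ regulates both $3$ and its target $2$.
  The only trap space for $f$ is ${\star}{\star}{\star}$,
  while $\rd{f}(x_1,x_2) = (\bar{x}_1, 0)$ has the minimal trap space $S = {\star}0$.
  Here $\rd{f}_2(S) = \{0\}$, but $f_2$ equals $1$ at the state $100$ of $\lift{S} = {\star}0{\star}$.
\end{example}

The argument of \citet{tonello2024} proves slightly more than their theorem states,
since the common regulator that it finds is distinct from the target.
The splicing gives this refinement as well.

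\begin{remark}
  Theorem~\ref{thm:main} remains true if we only assume that, for every target $i$ of $n$,
  no component \emph{other than $i$} regulates both $i$ and $n$.
  Indeed, its proof uses the hypothesis only to obtain $f_i(\lift{S}) \subseteq S_i$ for $i < n$,
  which is automatic when $i$ is free in $S$.
  When $i$ is fixed in $S$, the spliced state satisfies $z_i = x_i$.
  The states $(x,h(y))$ and $(z,h(z))$ then differ only in regulators of $n$ other than $i$,
  and the proof of Lemma~\ref{lemma:splice} goes through for this $i$.
\end{remark}

\begin{remark}
  The proofs above do not use that $\B$ has two elements.
  They apply unchanged to a map $f$ from a product of nonempty finite sets to itself,
  provided that a trap space is defined as any product $T$ of nonempty subsets of the factors with $f(T) \subseteq T$.
\end{remark}

\section{Phenotype control and elimination of mediators}\label{sec:control}

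The minimal distance argument is used a second time by \citet{tonello2024}, in their study of value propagation.
Lemma~\ref{lemma:splice} replaces it there too.

\subsection{Value propagation}

The \emph{propagation function} of $f$ sends a subspace $T$ to $\Phi_f(T) = f_1(T) \times \dots \times f_n(T)$.
Its fixed points are known as \emph{complete} trap spaces \citep[see, e.g.,][]{pastva2026}.
Since $\Phi_f$ preserves inclusion, the subspaces $\Phi_f^k(\B^n)$ decrease with $k$ and contain every complete trap space.
Their eventual value $\phi(f)$ is therefore the largest complete trap space.
The next proof is the usual argument for the preservation of fixed points \citep{naldi2011,veliz2011}, applied to $\Phi_f$.

\begin{proposition}\label{prop:complete}
  If $n$ is a mediator, then the complete trap spaces for $f$ are exactly the lifts of the complete trap spaces for $\rd{f}$.
  In particular, $\phi(f)$ is the lift of $\phi(\rd{f})$.
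\end{proposition}
\begin{proof}
  If $T$ has projection $S$, the last factor of $\Phi_f(T)$ is $h(S)$, so $T$ can be complete only if $T = \lift{S}$.
  By Lemma~\ref{lemma:splice}, $\Phi_f(\lift{S}) = \Phi_{\rd{f}}(S) \times h(S)$,
  and this equals $\lift{S}$ if and only if $\Phi_{\rd{f}}(S) = S$.
  The last claim follows because the lift preserves inclusion.
\end{proof}

\subsection{Control strategies}

Given a subspace $Q$, let $C(f,Q)$ be the network obtained by replacing $f_i$, for each $i$ fixed in $Q$,
with the constant prescribed by $Q_i$.
Let $P$ be another subspace, the \emph{phenotype}.
Then $Q$ is an \emph{MTS-control strategy} for $(f,P)$ if $P$ contains every minimal trap space for $C(f,Q)$,
and a \emph{control strategy by value propagation} if $P$ contains $\phi(C(f,Q))$.
The following statement includes Theorems~4.3 and~4.9 of \citet{tonello2024}.

\begin{theorem}\label{thm:control}
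  Let $n$ be a mediator, and let $P$ and $Q$ be subspaces of $\B^n$ with $n$ free in $Q$.
  For each of the two notions of control strategy:
  \begin{itemize}
    \item[(i)] if $Q$ is a strategy for $(f,P)$, then $Q_{[n-1]}$ is a strategy for $(\rd{f}, P_{[n-1]})$;
    \item[(ii)] the converse holds if $n$ is free in $P$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Put $g = C(f,Q)$. Then $g_n = f_n$, and every other $g_i$ is either $f_i$ or the constant prescribed by $Q_i$.
  Hence $n$ is a mediator for $g$, and $\rd{g} = C(\rd{f}, Q_{[n-1]})$.
  By Theorem~\ref{thm:main} the minimal trap spaces for $g$ are the lifts of those for $\rd{g}$,
  and by Proposition~\ref{prop:complete} the subspace $\phi(g)$ is the lift of $\phi(\rd{g})$.
  Finally, $\lift{S} \subseteq P$ holds if and only if $S \subseteq P_{[n-1]}$ and $h(S) \subseteq P_n$,
  and the second condition is automatic when $n$ is free in $P$.
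\end{proof}

For value propagation, part (i) is known to hold without the mediator assumption \citep[Theorem~4.6]{tonello2024}.
We do not revisit the control results of that paper that concern general eliminations.

\section{Conclusion}

The preservation of minimal trap spaces under elimination of a mediator comes down to
the identity $f_i(S \times h(S)) = \rd{f}_i(S)$, which is proved by splicing two states (Lemma~\ref{lemma:splice}).
The identity gives an explicit bijection between the minimal trap spaces of the two networks (Theorem~\ref{thm:main}).
It does the same for complete trap spaces (Proposition~\ref{prop:complete}),
so that control of minimal trap spaces and control by value propagation can be treated together (Theorem~\ref{thm:control}).
One could ask for a similar identity for other reductions,
such as the elimination of negatively autoregulated components of \citet{schwieger2024}.

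\end{document}
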